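# AN INERTIAL SUBGRADIENT-EXTRAGRADIENT ALGORITHM WITH ROUGH PROJECTIONS AND A NEARLY OPTIMAL RATE FOR LIPSCHITZ PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Petruşel, Qin and Yao proved weak convergence of an inertial subgradient-extragradient method that needs one metric projection onto the feasible set per iteration. We remove this projection. The predictor step is replaced by a run of explicit steps, of growing length, that use only a *rough projection*. For a convex level set with a known Slater point, a rough projection costs one function value and one subgradient. If the operator is continuous and pseudomonotone on a Hilbert space and a solution exists, the iterates converge weakly to a solution for all inertial factors in $[0,\phi]$, where $\phi<1/3$. If the operator is also Lipschitz, an adaptive version produces feasible points, with the same weak limit, whose residual after $N$ evaluations is $O(N^{-1/2}\log^{9/2}N)$, independently of the dimension. Up to the logarithm, this is the standard extragradient rate with exact projections. No deterministic method based on values and subgradients of the constraint has a dimension-free rate better than $N^{-1/2}$.

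**Key Words and Phrases:** Variational inequalities, pseudomonotonicity, inertial extrapolation, subgradient-extragradient method, projection-free method, oracle complexity.

**2020 Mathematics Subject Classification:** 49J40, 47J20, 65K15, 90C26, 90C60.

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a nonempty closed convex set $\Omega\subset H$ and an operator $F:H\to H$, we look for $z\in\Omega$ satisfying
$$\langle Fz,y-z\rangle\ge0,\quad\forall y\in\Omega. \tag{1.1}$$
We write $VI(\Omega,F)$ for the set of such points, $P_\Omega$ for the metric projection and $d(\cdot,\Omega)$ for the distance to $\Omega$. The solutions of (1.1) are the zeros of the residual
$$E(x):=\|x-P_\Omega(x-Fx)\|. \tag{1.2}$$
This is our measure of accuracy. The algorithms never compute it.

**Definition 1.1.** The operator $F$ is called

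(i) $L$-Lipschitz if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in H$;

(ii) pseudomonotone if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in H$.

Evaluating $P_\Omega$ is itself a convex optimization problem. We work with a weaker object.

**Definition 1.2.** A *rough projection* onto a nonempty closed convex set $K$ is a pair of maps $\pi:H\to K$ and $\nu:H\to H$ such that $\nu$ is bounded on bounded sets and
$$\|x-\pi x\|\le\langle\nu x,x-y\rangle,\quad\forall x\in H,\ y\in K. \tag{1.3}$$

Neither map has to be continuous. Taking $y=P_Kx$ gives
$$\|x-\pi x\|\le\|\nu x\|\,d(x,K). \tag{1.4}$$
Thus $\pi x$ is nearest to $x$ only up to a factor, which may be large and need not improve as the computation proceeds. There are two basic cases.

(a) For any $K$, take $\pi=P_K$, with $\nu x=(x-P_Kx)/\|x-P_Kx\|$ for $x\notin K$ and $\nu=0$ on $K$.

(b) Let $K=\{c\le0\}$, where $c:H\to\mathbb R$ is convex and bounded on bounded sets, and let a Slater point $b$, that is, a point with $c(b)<0$, be known. Put $\pi x=x$ and $\nu x=0$ on $K$. For $x\notin K$, choose $\xi\in\partial c(x)$ and put
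$$\pi x=x+\frac{c(x)}{c(x)-c(b)}(b-x),\qquad \nu x=\frac{\|x-b\|}{c(x)-c(b)}\,\xi. \tag{1.5}$$
Convexity gives $c(\pi x)\le0$, and (1.3) follows from $\langle\xi,x-y\rangle\ge c(x)$ for $y\in K$. The map $\nu$ is bounded on bounded sets because $\partial c$ is.

## 2. Relation to the previous work

Korpelevich's extragradient method [1] projects twice onto $\Omega$ in each iteration. Censor, Gibali and Reich [2] replaced the second projection by a projection onto a half-space. Liu, Petruşel, Qin and Yao [3] studied the inertial version
$$\begin{cases}q_k=p_k+\phi_k(p_k-p_{k-1}),\\ u_k=P_\Omega(q_k-\gamma_kFq_k),\\ p_{k+1}=P_{T_k}(q_k-\gamma_kFu_k),\end{cases}\tag{2.1}$$
where $T_k=\{p:\langle q_k-\gamma_kFq_k-u_k,p-u_k\rangle\le0\}$. Their Theorem 3.1 gives weak convergence when (1.1) is solvable and $F$ is pseudomonotone, $L$-Lipschitz and sequentially weakly continuous. It requires nondecreasing $\phi_k\in[0,\phi]$, together with $\gamma_kL\le1-2a$ and $\phi^2+(1+2a)\phi<a$ for some $a\in(0,1/2)$. Hence $\phi<\sqrt{3/2}-1$. The proof also uses $\inf_k\gamma_k>0$. Recent variants such as [4, 5] weaken the monotonicity assumption but still evaluate $P_\Omega$.

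Methods that avoid $P_\Omega$ have a long history. Subgradient projections were used for monotone operators, in some cases under stronger hypotheses, by Fukushima [6], Bello Cruz and Iusem [7] and Díaz Millán [8]. The two-subgradient extragradient method was analysed in [9, 10] for monotone operators and constraint functions with Lipschitz gradient. In [11], inexact projections with small relative error are used for pseudomonotone problems in finite dimension. The closest predecessors of our basic scheme are Konnov's finite-dimensional combined relaxation methods [12]. They aggregate operator values and constraint subgradients into a separating half-space, under generalized monotonicity.

The remaining issue is the cost of giving up $P_\Omega$. With exact projections, the extragradient method finds a point with $E\le\epsilon$ in $O(\epsilon^{-2})$ iterations; see Dang and Lan [13]. Approximating each projection to accuracy $\epsilon$ by about $\epsilon^{-2}$ subgradient steps leads to a total of order $\epsilon^{-4}$. For monotone operators on bounded sets, the reductions in [14, 15] make the *dual gap* smaller than $\epsilon$ in $O(\epsilon^{-2})$ steps. That averaging argument uses monotonicity, and the usual passage from the dual gap to the residual loses a square root.

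We improve [3, Theorem 3.1] by changing the predictor in (2.1) and the associated half-space step. Theorem 3.1 below gives weak convergence with any rough projection and any factors $\phi_k\in[0,\phi]$, $\phi<1/3$. It needs only norm continuity of the pseudomonotone operator, and by case (a) it covers every problem treated in [3]. Our main contribution is Theorem 3.2. It shows that, for Lipschitz $F$, a feasible point with $E\le\epsilon$ is reached after
$$O\big(\epsilon^{-2}\log^9(1/\epsilon)\big)$$
evaluations, with all inner steps counted. We know of no earlier dimension-free bound with exponent $2$ for pseudomonotone problems with a general nonsmooth convex constraint. Example 4.2 shows that this exponent is optimal for deterministic methods.

Several ingredients are borrowed. The search direction (3.1) adapts the constraint reductions of Cutkosky and Orabona [14] and Mhammedi [15]. The bound $1/3$ comes from Alvarez and Attouch [16]. The perturbed test point in Lemma 3.3 is a normalized form of a device in [17, 3]. Algorithm 3.2 is inspired by the recursive regularization of Allen-Zhu [18], which Chen and Luo [19] extended to convex-concave problems. Adding a regularizer to $F$ can destroy pseudomonotonicity. We therefore leave $F$ unchanged, intersect $\Omega$ with a sequence of balls, and prove that the multipliers of all these balls are small.

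## 3. Algorithm and convergence

The following hypotheses are in force in this section.

- The set $\Omega\subset H$ is nonempty, closed and convex, and a rough projection $(\pi,\nu)$ onto it is given.
- The operator $F:H\to H$ is continuous and pseudomonotone, and $VI(\Omega,F)\ne\emptyset$.

A *call* is one evaluation of $(\pi,\nu)$ together with one evaluation of $F$. We put $\hat Fy=Fy/\|Fy\|$ if $Fy\neq0$, and $\hat Fy=0$ otherwise.

Let $K$ be a nonempty closed convex set with a rough projection, also denoted by $(\pi,\nu)$. Let $r>0$ and let $n\ge1$ be an integer. The *sweep on $K$ from $q$ with parameters $(r,n)$* starts at $x_0=q$ and computes
$$y_t=\pi x_t,\qquad g_t=\frac{\hat Fy_t+2\nu x_t}{1+2\|\nu x_t\|},\qquad x_{t+1}=x_t-\frac r{2n}\,g_t,\qquad 0\le t<n^2. \tag{3.1}$$
It returns a point $u$ farthest from $q$ among $x_0,\dots,x_{n^2}$, and the set
$$S=\{p\in H:\|u-p\|^2\le\|q-p\|^2+r^2/4\}.$$
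If $u=q$, then $S=H$. Otherwise $S$ is a half-space and, with $[s]_+=\max\{s,0\}$,
$$P_Sq=q+\frac12\Big[1-\frac{r^2}{4\|u-q\|^2}\Big]_+(u-q). \tag{3.2}$$
The *spread* of the sweep is $\sigma=\max\{r,\max_t\|y_t-q\|\}$. The sweep is *confined* if $\|u-q\|\le r$.

**Algorithm 3.1** (Inertial method with rough projections)

**Input:** $p_0,p_1\in H$ and parameters $(\phi_k)$, $(r_k)$, $(n_k)$.

For $k=1,2,\dots$:

1. Set $q_k:=p_k+\phi_k(p_k-p_{k-1})$.
2. Obtain $u_k$ and $S_k$ from the sweep on $\Omega$ from $q_k$ with parameters $(r_k,n_k)$.
3. Set $p_{k+1}:=P_{S_k}q_k$.

**Theorem 3.1.** *Under the standing hypotheses, let $0\le\phi_k\le\phi<1/3$, $r_k\to0$ and $\inf_kn_kr_k>0$. Then, for all $p_0,p_1\in H$, the sequences $(p_k)$, $(q_k)$ and $(u_k)$ of Algorithm 3.1 converge weakly to a common point of $VI(\Omega,F)$.*

For instance, one may take $r_k=1/n_k$ with $n_k\to\infty$ arbitrarily slowly. The proof rests on three lemmas.

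**Lemma 3.1.** *Let $K$ be nonempty, closed and convex. A point $z\in K$ belongs to $VI(K,F)$ if and only if $\langle Fy,y-z\rangle\ge0$ for all $y\in K$. If $K$ is bounded, then $VI(K,F)\ne\emptyset$.*

*Proof.* The first statement is Minty's lemma for continuous pseudomonotone operators [20]. For finite $A\subset K$, Brouwer's theorem gives a solution on the convex hull of $A$. By pseudomonotonicity, it belongs to the sets $\{z\in K:\langle Fy,y-z\rangle\ge0\}$, $y\in A$. If $K$ is bounded, these sets are weakly compact, so their intersection over all $y\in K$ is nonempty. ☐

**Lemma 3.2.** *Let $z$ belong to closed convex sets $S_k$, $k\ge1$. Let $q_k=p_k+\phi_k(p_k-p_{k-1})$ and $p_{k+1}=P_{S_k}q_k$, where $0\le\phi_k\le\phi<1/3$. Then $\lim_k\|p_k-z\|$ exists, $p_k-q_k\to0$, and*
$$\sup_k\|q_k-z\|\le D,\qquad\sum_k\|p_{k+1}-q_k\|^2\le D^2, \tag{3.3}$$
*where $D=c_\phi(\|p_0-z\|+\|p_1-z\|)$ and $c_\phi$ depends only on $\phi$.*

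*Proof.* Put $d_k=p_k-p_{k-1}$ and $\alpha_k=\langle d_k,p_k-z\rangle$. The projection inequality $\langle p_{k+1}-q_k,p_{k+1}-z\rangle\le0$ reads $\alpha_{k+1}\le\phi_k(\alpha_k+\langle d_k,d_{k+1}\rangle)$. Hence
$$[\alpha_{k+1}]_+\le\phi[\alpha_k]_++\tfrac\phi2\big(\|d_k\|^2+\|d_{k+1}\|^2\big),$$
and summation gives
$$(1-\phi)\sum_{k=1}^l[\alpha_k]_+\le[\alpha_1]_++\phi\sum_{k=1}^l\|d_k\|^2. \tag{3.4}$$
We also have the identity
$$\|p_k-z\|^2-\|p_{k-1}-z\|^2+\|d_k\|^2=2\alpha_k. \tag{3.5}$$
Summing (3.5) and using (3.4), we obtain
$$\|p_l-z\|^2+\frac{1-3\phi}{1-\phi}\sum_{k=1}^l\|d_k\|^2\le\|p_0-z\|^2+\frac{2[\alpha_1]_+}{1-\phi}.$$
Since $q_k-p_k=\phi_kd_k$ and $p_{k+1}-q_k=d_{k+1}-\phi_kd_k$, this proves (3.3) and $p_k-q_k\to0$. Finally, $\sum_k[\alpha_k]_+<\infty$ by (3.4), so (3.5) shows that $\|p_k-z\|$ converges. ☐

**Lemma 3.3.** *Consider a sweep on $K$, and let $\Lambda\ge1+2\|\nu x_t\|$ for all $t<n^2$.*

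*(i) If $z\in VI(K,F)$, then $\|x_t-z\|^2\le\|q-z\|^2+r^2/4$ for all $t\le n^2$. In particular, $VI(K,F)\subset S$.*

*(ii) If the sweep is not confined, then $\|P_Sq-q\|\ge\frac38\|u-q\|>\frac38r$.*

*(iii) Let $y\in K$ and*
$$\varepsilon=\frac\Lambda n\Big(\frac{2\|u-q\|\,\|q-y\|}r+\frac r4\Big).$$
*There are $t<n^2$ and $y'\in H$ such that*
$$\langle\hat Fy_t,y_t-y\rangle+\|x_t-y_t\|\le\varepsilon,\qquad\|y'-y\|\le\varepsilon,\qquad\langle Fy',y_t-y'\rangle\le0. \tag{3.6}$$

*(iv) If the sweep is confined and $n\ge8\Lambda$, then $\sigma\le3\Lambda r$.*

*Proof.* For $y\in K$, inequality (1.3) gives
$$\begin{aligned}(1+2\|\nu x_t\|)\langle g_t,x_t-y\rangle&\ge\langle\hat Fy_t,x_t-y\rangle+2\|x_t-y_t\|\\&\ge\langle\hat Fy_t,y_t-y\rangle+\|x_t-y_t\|.\end{aligned}\tag{3.7}$$
Since $\|g_t\|\le1$, we also have
$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-\frac rn\langle g_t,x_t-y\rangle+\frac{r^2}{4n^2}. \tag{3.8}$$
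If $y\in VI(K,F)$, the last line of (3.7) is nonnegative by Lemma 3.1, and summing (3.8) proves (i). Part (ii) follows from (3.2).

For (iii), sum (3.8) over all $t<n^2$:
$$\frac rn\sum_t\langle g_t,x_t-y\rangle\le\|q-y\|^2-\|x_{n^2}-y\|^2+\frac{r^2}4\le2\|u-q\|\,\|q-y\|+\frac{r^2}4.$$
So $\langle g_t,x_t-y\rangle\le\varepsilon/\Lambda$ for some $t$. For this $t$, every expression in (3.7) is at most $\varepsilon$, which gives the first inequality in (3.6). Put $y'=y+\varepsilon\hat Fy_t$. Then
$$\langle Fy_t,y'-y_t\rangle=\|Fy_t\|\big(\varepsilon-\langle\hat Fy_t,y_t-y\rangle\big)\ge0,$$
and pseudomonotonicity gives the last inequality in (3.6).

For (iv), let $d=d(q,K)$ and apply the preceding argument with $y=P_Kq$. We have $\|x_t-y\|\le d+r$ and $\|x_t-y_t\|\ge d-r$. The first line of (3.7) therefore yields
$$d-3r\le\varepsilon\le\frac d4+\frac r{32},$$
whence $d\le5r$. Thus $d(x_t,K)\le6r$ for every $t$, and (1.4) gives $\|y_t-q\|\le r+3(\Lambda-1)r\le3\Lambda r$. ☐

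*Proof of Theorem 3.1.* By Lemma 3.3(i), Lemma 3.2 applies to every $z\in VI(\Omega,F)$. Hence $(q_k)$ is bounded and, by Lemma 3.3(ii),
$$\|u_k-q_k\|\le\max\big\{r_k,\tfrac83\|p_{k+1}-q_k\|\big\}\to0.$$
All points $x_t$ of the $k$-th sweep lie within $\|u_k-q_k\|$ of $q_k$. A single constant $\Lambda$ therefore serves for all sweeps. For each fixed $y\in\Omega$, the number $\varepsilon=\varepsilon_k(y)$ in Lemma 3.3(iii) tends to $0$.

Take first $y\in VI(\Omega,F)$. The first inequality in (3.6) and Lemma 3.1 give
$$d(q_k,\Omega)\le\|u_k-q_k\|+\varepsilon_k(y)\to0.$$
By (1.4), the spreads of the sweeps tend to $0$ as well.

Let $q_{k_i}\rightharpoonup p^*$. Then $p^*\in\Omega$. Fix any $y\in\Omega$. By (3.6), there are points $\bar y_k$ and $y_k'$ with
$$\bar y_k-q_k\to0,\qquad y'_k\to y,\qquad\langle Fy'_k,\bar y_k-y'_k\rangle\le0.$$
Since $Fy_k'\to Fy$ in norm, passing to the limit along $(k_i)$ gives $\langle Fy,p^*-y\rangle\le0$. By Lemma 3.1, $p^*\in VI(\Omega,F)$.

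As $p_k-q_k\to0$, all weak cluster points of $(p_k)$ are solutions. If $p^*$ and $\hat p$ are two of them, then $\|p_k-p^*\|^2-\|p_k-\hat p\|^2$ converges, and so does $\langle p_k,p^*-\hat p\rangle$. Computing this limit along the two subsequences gives $p^*=\hat p$. Hence $(p_k)$, $(q_k)$ and $(u_k)$ converge weakly to $p^*$. ☐

**Remark 3.1.** In [3], weak continuity is needed because the test point is perturbed by an amount inversely proportional to the norm of an operator value. Since (3.1) uses $\hat F$, the perturbation in (3.6) is at most $\varepsilon$, however small $Fy_t$ is.

Theorem 3.1 says nothing about the total work. To control it, we choose the parameters adaptively. Starting from the *level* $m_1=1$, put
$$r_k=m_k^{-2},\qquad n_k=2^{m_k},\qquad m_{k+1}=\begin{cases}m_k+1,&\text{if the $k$-th sweep is confined},\\ m_k,&\text{otherwise}.\end{cases}\tag{3.9}$$
The confined sweep that ends level $m$ is then refined into a feasible point $w_m$.

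The refinement uses the following construction. Let $(\pi,\nu)$ be a rough projection onto $K$, let $B$ be a closed ball centered at a point of $K$, and let $(P_B,\nu_B)$ be the pair from case (a) of Section 1. Then
$$(P_B\circ\pi,\ \nu+\nu_B)\ \text{ is a rough projection onto }K\cap B. \tag{3.10}$$
Indeed, $P_B\pi x$ lies on the segment joining $\pi x$ to the center, so it belongs to $K\cap B$. For $y\in K\cap B$, nonexpansiveness of $P_B$ gives
$$\|x-P_B\pi x\|\le\|x-P_Bx\|+\|x-\pi x\|\le\langle\nu_Bx+\nu x,x-y\rangle.$$
Each additional ball thus increases $\|\nu x\|$ by at most $1$ and requires no additional call.

**Algorithm 3.2** (Refinement at level $m$)

**Input:** the confined sweep on $K_0:=\Omega$ that ends level $m$. Put $\rho_j:=2^{1-j}m^{-2}$.

For $j=1,\dots,m$:

1. The latest sweep is a confined sweep on $K_{j-1}$ with parameters $(\rho_j,2^m)$. Let $\sigma_j$ be its spread, and let $a_j\in K_{j-1}$ be its point $y_0$.
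2. Let $B_j$ be the closed ball with center $a_j$ and radius $R_j:=4m\sigma_j$. Equip $K_j:=K_{j-1}\cap B_j$ with the rough projection (3.10).
3. If $j<m$, set $q:=a_j$ and sweep on $K_j$ from $q$ with parameters $(\rho_{j+1},2^m)$. As long as the sweep is not confined, replace $q$ by $P_Sq$ and sweep again.

**Output:** $w_m:=a_m\in\Omega$.

The refinement does not alter the sequence $(p_k)$. Neither algorithm uses a Lipschitz constant or a bound on $\nu$.

**Theorem 3.2.** *Under the standing hypotheses, let $0\le\phi_k\le\phi<1/3$. Run Algorithm 3.1 with rule (3.9), and apply Algorithm 3.2 at the end of each level.*

*(i) Every level and every refinement terminates. The sequences $(p_k)$, $(q_k)$, $(u_k)$ and $(w_m)$ converge weakly to a common point of $VI(\Omega,F)$. There is a finite $\kappa\ge1$ such that $\|\nu x\|\le\kappa$ at all points $x$ where $\nu$ is evaluated.*

*(ii) Suppose also that $F$ is $L$-Lipschitz, and let $z^*\in VI(\Omega,F)$. Then*
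$$E(w_m)\le Cm^22^{-m},$$
*and $w_m$ is produced within the first $Cm^54^m$ calls. Consequently, once $w_1$ is available, the latest output $w$ after $N$ calls satisfies*
$$E(w)\le\frac{C'\log^{9/2}N}{\sqrt N}. \tag{3.11}$$
*The constants $C$ and $C'$ are bounded by polynomials in $\kappa$, $L$, $\|Fz^*\|$ and $\|p_0-z^*\|+\|p_1-z^*\|$, with coefficients depending only on $\phi$.*

*Proof.* Fix $z^*\in VI(\Omega,F)$, and let $D$ be the corresponding constant in Lemma 3.2.

*Step 1: termination.* By (3.3) and Lemma 3.3(ii), the number of sweeps of Algorithm 3.1 at level $m$ is at most
$$1+(8Dm^2/3)^2. \tag{3.12}$$
In step 3 of Algorithm 3.2, choose $z\in VI(K_j,F)$ by Lemma 3.1. Since $z\in S$, each unconfined sweep lowers $\|q-z\|^2$ by at least $(3\rho_{j+1}/8)^2$. Initially $\|q-z\|=\|a_j-z\|\le\min\{R_j,2R_1\}$. The number of sweeps on $K_j$ is therefore at most
$$1+\Big(\frac{8\min\{R_j,2R_1\}}{3\rho_{j+1}}\Big)^2. \tag{3.13}$$

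*Step 2: convergence.* We now know that $m_k\to\infty$, so Theorem 3.1 applies. Let $k$ be the iteration that ends level $m$. Since $\|a_1-q_k\|\le\sigma_1\le R_1$,
$$\|y-q_k\|\le2R_1,\quad\forall y\in K_1. \tag{3.14}$$
Let $\Lambda_0$ be the common constant for the sweeps of Algorithm 3.1 found in the proof of Theorem 3.1. For large $m$, Lemma 3.3(iv) gives $R_1\le12\Lambda_0/m$. Hence $\|w_m-q_k\|\to0$, and $(w_m)$ has the same weak limit as $(q_k)$.

In Step 1 we always have $\|q-z\|\le2R_1$. By Lemma 3.3(i) and (3.14), all points $x_t$ of the refinement lie within $4R_1+1$ of $q_k$. So $\nu$ is evaluated only on a bounded set, and (i) is proved.

*Step 3: the radii.* By (3.10), the number $\Lambda:=2(\kappa+m)$ is admissible in Lemma 3.3 for every sweep at level $m$, including those of the refinement. In Steps 3 to 5 we assume that
$$2^m\ge8\Lambda. \tag{3.15}$$
Lemma 3.3(iv) then gives
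$$R_j\le12m\Lambda\rho_j\le48\kappa\,2^{1-j},\qquad1\le j\le m. \tag{3.16}$$
By (3.13), the refinement uses at most $m\big(1+(64m\Lambda)^2\big)$ sweeps.

*Step 4: the multipliers of the balls.* Let $z\in VI(K_m,F)$, so that $-Fz$ belongs to the normal cone $N_{K_m}(z)$. For closed convex sets $K$ and $B$ with $K\cap\operatorname{int}B\ne\emptyset$, the Moreau–Rockafellar theorem [21] gives $N_{K\cap B}=N_K+N_B$. It applies at each stage, because $a_j\in K_{j-1}\cap\operatorname{int}B_j$. Hence
$$-Fz=\eta_0+\eta_1+\dots+\eta_m,\qquad\eta_0\in N_\Omega(z),\quad\eta_i\in N_{B_i}(z).$$
For $i\ge1$, the vector $\eta_i$ is a nonnegative multiple of $z-a_i$, and it vanishes unless $\|z-a_i\|=R_i$. Put $f=\sum_{i=1}^m\|\eta_i\|$. Since $z=P_\Omega(z+\eta_0)$,
$$E(z)\le\|Fz+\eta_0\|\le f. \tag{3.17}$$

Suppose that $f>0$, and choose $j\geq1$ with $\|\eta_j\|\ge f/m$. Then $z$ lies on the boundary of $B_j$, and $\langle\eta_j,z-a_j\rangle=R_j\|\eta_j\|$. For $i>j$, the center $a_i$ belongs to $B_j$. Therefore $\langle z-a_j,z-a_i\rangle\ge0$, and so
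$$\langle\eta_i,z-a_j\rangle\ge0,\qquad i>j. \tag{3.18}$$
Thus the later multipliers cannot cancel $\eta_j$.

Consider the confined sweep on $K_{j-1}$ that defined $B_j$. Each of its points $y_t$ satisfies $\|y_t-a_j\|\le2\sigma_j=R_j/(2m)$. Each also belongs to $K_{j-1}$, so $\langle\eta_i,z-y_t\rangle\ge0$ for $0\le i<j$. Together with (3.18), this gives, for every $t$,
$$\begin{aligned}\langle Fz,y_t-z\rangle&\ge\sum_{i\ge j}\langle\eta_i,z-y_t\rangle\ge\sum_{i\ge j}\langle\eta_i,z-a_j\rangle-\frac{R_jf}{2m}\\&\ge R_j\|\eta_j\|-\frac{R_jf}{2m}\ge\frac{R_jf}{2m}.\end{aligned}\tag{3.19}$$

Now apply Lemma 3.3(iii) to the same sweep, with $y=z\in K_{j-1}$. Its starting point is within $\sigma_j+R_j\le\frac54R_j$ of $z$, and $\rho_j\le\sigma_j\le\frac14R_j$. Since the sweep is confined,
$$\varepsilon\le3\Lambda2^{-m}R_j\le\tfrac38R_j.$$
For the resulting $t$ and $y'$ we have $\|y_t-y'\|\le\frac12R_j+R_j+\varepsilon\le2R_j$. Hence (3.6) gives
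$$\begin{aligned}\langle Fz,y_t-z\rangle&=\langle Fz,y'-z\rangle+\langle Fz-Fy',y_t-y'\rangle+\langle Fy',y_t-y'\rangle\\&\le\varepsilon\big(\|Fz\|+2LR_j\big).\end{aligned}\tag{3.20}$$
Comparing (3.19) with (3.20) and dividing by $R_j$, we find
$$f\le6m\Lambda2^{-m}\big(\|Fz\|+2LR_j\big). \tag{3.21}$$
If $f=0$, this holds trivially for every $j$.

*Step 5: the residual.* By (3.3) and (3.14), $\|Fz\|\le\|Fz^*\|+L(D+2R_1)$. The function $E$ is $(2+L)$-Lipschitz, and $\|w_m-z\|\le R_m$. Combining these facts with (3.16), (3.17) and (3.21) yields
$$E(w_m)\le2^{-m}\Big(12m(\kappa+m)\big(\|Fz^*\|+L(D+192\kappa)\big)+96\kappa(2+L)\Big). \tag{3.22}$$

*Step 6: the early levels and the total cost.* If (3.15) fails, then $2^m<32\kappa$ or $2^m<32m$. In both cases $2^m\le128\kappa$. By (1.4) and (3.3),
$$R_1=4m\sigma_1\le4m\big(1+\kappa(D+1)\big).$$
Also $\rho_j\ge2^{-m}m^{-2}$, and $E(w_m)\le(2+L)(D+2R_1)$ by (3.14). In view of (3.13), both $2^mE(w_m)$ and the number of sweeps in the refinement at such a level are bounded by polynomials in $\kappa$, $D$ and $L$.

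Together with (3.22), this proves $E(w_m)\le Cm^22^{-m}$ for all $m$. Together with (3.12) and Step 3, it shows that level $m$ uses at most $Cm^5$ sweeps, each of $4^m$ calls. Summing over the levels and enlarging $C$ gives the bound on the number of calls.

Finally, if $w_m$ is the latest output after $N$ calls, then
$$4^m\le N\le C(m+1)^54^{m+1}.$$
Thus $m\le\log N$ and $2^{-m}\le2\sqrt C\,(m+1)^{5/2}N^{-1/2}$, which proves (3.11). ☐

**Remark 3.2.** The rate (3.11) concerns the feasible points $w_m$, and it holds for the latest one without any selection. It comes from the refinement. The inertial term is allowed but is not shown to accelerate the method. We do not claim that the logarithmic factor or the dependence on $\kappa$ is optimal, or that the method is faster than (2.1) when $P_\Omega$ is cheap.

## 4. Applications

We now specialize to constraints $\Omega=\{c\le0\}$. The first example makes the constant $\kappa$ explicit. The other two show the limits of what any deterministic method can achieve.

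**Example 4.1** (Pseudoconvex programs). Consider
$$\text{minimize }\Upsilon(x)\quad\text{subject to }c(x)\le0, \tag{4.1}$$
where $\Upsilon$ is pseudoconvex on $H$ with Lipschitz gradient and the minimum is attained. Let $c$ and $b$ be as in case (b) of Section 1. Then $F=\nabla\Upsilon$ is pseudomonotone, and $VI(\Omega,F)$ is the set of minimizers. Theorem 3.2, used with (1.5), gives feasible points that converge weakly to a minimizer and satisfy (3.11).

If $c$ is $M$-Lipschitz and $\Omega$ lies within distance $\Delta$ of $b$, then (1.5) gives, for $x\notin\Omega$,
$$\|\nu x\|=\frac{\|\pi x-b\|\,\|\xi\|}{|c(b)|}\le\frac{M\Delta}{|c(b)|}. \tag{4.2}$$

For a strictly feasible matrix inequality $A_0+\sum_{i=1}^d x_iA_i\preceq0$ with symmetric $A_i$, let $c(x)$ be the largest eigenvalue of the left side. Evaluating (1.5) then needs one leading eigenpair, whereas each iteration of (2.1) needs the solution of a quadratic semidefinite program.

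**Example 4.2** (The exponent is optimal). Let $H$ be infinite-dimensional, let $e_0$ be a unit vector and let $F\equiv e_0$.

*For every deterministic method that returns a point $w$ after $N$ queries for a value and a subgradient of $c$, there is a convex $\sqrt2$-Lipschitz function $c$, with a choice of subgradients, such that $c(e_0)=-1$, $\Omega\subset\{\|x\|\le2\}$ and*
$$E(w)\ge\frac1{5\sqrt{N+1}}.$$

We use the resisting oracle of Nemirovski and Yudin [22]. Let $x^1,\dots,x^N$ be the queries, and put $x^{N+1}=w$. When $x^t$ is announced, choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to $x^1,\dots,x^t$. Answer with the value and a subgradient of
$$c_t(x)=\max\Big\{\|x\|-2,\ \max_{1\le i\le t}\langle e_i-e_0,x\rangle\Big\},$$
repeating the earlier answer if a query is repeated. For $c=c_{N+1}$ we have $c\ge c_t$ and $c(x^t)=c_t(x^t)$, so all answers are valid for $c$.

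Put $s=(N+1)^{-1/2}$. The point $y=-s(e_0+e_1+\dots+e_{N+1})$ belongs to $\Omega$. For $v=P_\Omega(w-e_0)$, the projection inequality gives
$$\langle e_0,v\rangle+s=\langle e_0,v-y\rangle\le\langle w-v,v-y\rangle\le4E(w).$$
Since $v$ is feasible and $e_{N+1}\perp w$,
$$\langle e_0,v\rangle\ge\langle e_{N+1},v\rangle=\langle e_{N+1},v-w\rangle\ge-E(w).$$
Hence $s\le5E(w)$.

For these problems, (4.2) with $b=e_0$ allows $\kappa=3\sqrt2$. With $p_0=p_1=0$, all other quantities in Theorem 3.2(ii) are bounded by absolute constants. Thus (3.11) is optimal up to its logarithmic factor, even for constant operators.

**Example 4.3** (The Slater condition cannot simply be omitted). Let $H=\mathbb R^3$ and $F\equiv(1,0,0)$.

*No deterministic method using finitely many values and subgradients of $c$ per output generates a sequence converging to a solution for every convex $1$-Lipschitz $c$ with $\{c\le0\}$ nonempty and compact, and every choice of subgradients.*

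Start with $c(x)=\|x\|_\infty-1$. We keep $c>0$ at all points already queried. To *add a cut* $\ell\le0$, with $\ell$ affine, replace $c$ by $\max\{c,\delta\ell\}$. Here $\delta>0$ is so small that $\delta\ell$ is $1$-Lipschitz and $\delta\ell\le c$ at all earlier queries. Earlier answers then remain valid.

Before answering a new query, add a cut that involves only the third coordinate, excludes the query, and leaves a nondegenerate interval of feasible values of $x_3$. In addition, proceed in phases. At the start of phase $j\geq 1$, add the cut
$$x_1\ge-4^{-j}\big(2+(-1)^jx_2\big).$$
For $|x_2|\le1$, this cut implies those of the previous phases and the bound $x_1\ge-1$. So all solutions of the current problem satisfy $x_2=(-1)^j$. End the phase when the method outputs a point with $(-1)^jx_2>1/2$.

The feasible sets are nonempty, compact and nested. The supremum of the constructed functions is therefore finite, convex and $1$-Lipschitz, has a nonempty compact feasible set, and agrees with all answers. If some phase $j$ never ends, every solution of the limit problem has $x_2=(-1)^j$, and the outputs do not converge to any of them. If every phase ends, the outputs do not converge at all.
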